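# Faithfulness by Design: The Power of Blind Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

Korb and Nyberg (2006) used interventions to get around failures of faithfulness. We show that interventions can remove those failures. Take any acyclic causal system on $n$ real variables, with arbitrary measurable mechanisms and latent confounding, in which each edge makes a difference in a non-null set of contexts. Run $n-1$ copies side by side, and disturb every variable by a random affine map that mixes the copies. For almost every Gaussian law of these maps, however weak, the distribution of the batch is faithful to the true graph. The maps need not be recorded, and applying them requires no knowledge of the graph. No smaller batch works for all systems, but one copy suffices under two regularity conditions. For linear Gaussian systems, even with feedback, one copy and one random number per variable suffice. The results concern exact independence and give no bounds on sample size.

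**Keywords:** Causal discovery, faithfulness, simplicity, intervention, randomization, latent variables, Bayesian networks.

## 1 Introduction

Many causal discovery algorithms read a graph off the conditional independences in a distribution. They assume *faithfulness*: every independence reflects the graph, and none is due to influences that cancel. The usual defence is that cancellation takes a coincidence. The usual reply is that regulators, engineers and natural selection produce such coincidences systematically. Korb and Nyberg (2006) stepped around this dispute by experimenting. For recursive linear models without latent variables, they showed that recorded interventions on every variable single out the true model, faithful or not.

We ask whether an experimenter can make faithfulness *true*, much as randomization makes it true that a treatment is unconfounded (Fisher, 1935). The intervention should leave the graph intact, it should be as weak as we please, and it should not need to be recorded. It must also be blind, that is, chosen without knowledge of the graph or the mechanisms.

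Such an intervention exists, provided that we can disturb every measured variable and that every edge is detectable in some context. In the worst case it must act on $n-1$ experimental units together, and that number is exact (Theorem 2 and Proposition 3). Single units suffice for a large class of acyclic systems (Theorem 3), and for linear Gaussian systems with feedback and confounding (Theorem 4). In the absence of confounding, these results also justify a preference for the simplest model (Corollary 2).

## 2 Simplicity and Fine-Tuning

Korb and Nyberg begin from two principles, which we paraphrase.

**Principle 1 (Causal Simplicity)** *No directed acyclic graph (dag) that can represent the distribution has fewer arcs than the true one.*

**Principle 2 (Faithfulness)** *Variables that the true graph connects are dependent.*

Both are false. In a linear version of Hesslow's (1976) example, a pill $X_1$ affects thrombosis $X_3$ directly and also through pregnancy $X_2$. With independent standard normal errors and a convenient choice of signs,

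$$X_1=U_1,\qquad X_2=X_1+U_2,\qquad X_3=X_2-X_1+U_3. \tag{1}$$

The two routes cancel, so $X_1\perp X_3$, and the false model $X_1\to X_2\leftarrow X_3$ fits with one arc fewer. The classical response is a theorem.

**Measure Zero Theorem** (Spirtes et al., 2000, Theorem 3.2; Meek, 1995) *For a fixed dag, the linear Gaussian or discrete parameters that give an unfaithful distribution form a Lebesgue null set.*

But nature picks those parameters, and need not pick them from a density (Cartwright, 2001; Andersen, 2013). Nor is cancellation peculiar to linear models (Vollmer et al., 2026).

Korb and Nyberg instead *augment* the system, giving each variable a new intervention parent. They argue that the true augmented model is among the simplest, because its rivals arise from it by Chickering transformations. An argument of that kind is available for faithful distributions (Chickering, 2002). Augmentation alone, however, does not produce faithfulness. If we add an independent intervention variable to each equation in (1), we still have $X_1\perp X_3$.

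Later work follows one of two lines. The first uses recorded interventions to do without faithfulness, as in Nyberg and Korb (2006) for discrete networks and Mazaheri et al. (2026) for nonparametric ones without confounding. The second extends the Measure Zero Theorem. Its strongest result that we know is due to Boeken et al. (2024), who show that faithful nonparametric networks are open and dense, also with latent variables. They obtain measure zero results for conditional exponential families that contain a faithful member. Their density proof mixes each mechanism with one from a faithful network on the same graph. An experimenter who does not know the graph cannot perform that perturbation.

We keep the mechanisms fixed, however finely tuned, and put the measure on something the experimenter controls. Let $Y_v$ be the value that variable $v$ is about to take. A *local intervention* replaces it by a random function of $Y_v$ alone. The new value is both what we observe and what the children of $v$ receive. This distinguishes it from measurement noise, which generally changes the graph (see Leonelli, 2026). Interventions that depend on a natural value in this way are treated by Richardson and Robins (2013).

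Our particular intervention, *jitter*, is

$$X_v=L_vY_v+M_v,$$

where $(L_v,M_v)$ is Gaussian and is drawn afresh on each trial. The means and covariances of these Gaussians form the *design*. For a scalar variable that is five numbers. This small family turns out to be as powerful as all local interventions together.

**Theorem 1 (Universality of Jitter)** *For every acyclic system and almost every design, a conditional independence holds under jitter if and only if it holds under every local intervention.*

The proof is in the Appendix, and the terms are defined in §3.

What remains is to find out which independences some local intervention can break. One obstacle has nothing to do with cancellation. A path may need one setting of a switch for its first arc and another setting for its second, so that it is never open from end to end. The remedy is to intervene on several units together. A signal can then cross the first arc in one unit and the second arc in another.

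## 3 Definitions

Throughout, $V$ is a set of $n$ variables, each with values in a Euclidean space. All functions are Borel. "Null" and "almost every" refer to Lebesgue measure unless another measure is named.

**Definition 1 (System)** *A system has a graph $G$ on $V$ with arcs $u\to v$, bidirected edges $u\leftrightarrow v$, and no directed cycles. Each variable has an error $U_v$ and a natural value*
$$Y_v=f_v(X_{\mathrm{pa}(v)},U_v).$$
*The errors of two disjoint sets of variables are independent whenever no bidirected edge joins the sets. Without intervention, $X_v=Y_v$.*

Bidirected edges stand for latent confounding. A system without them is *unconfounded*. We assume no densities, moments or continuity. A *context* $x$ gives a value to every variable, and we write $Y_v(x)=f_v(x_{\mathrm{pa}(v)},U_v)$.

**Definition 2 (Connection)** *An interior visit to a vertex on a walk is a collider if both adjacent edges have arrowheads there. A walk between distinct $a,b\notin S$ connects them given $S$ if its colliders are in $S$ and its other interior visits are outside $S$. A distribution is faithful to $G$ if $X_a\not\perp X_b\mid X_S$ whenever such a walk exists.*

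This is the walk form of d-connection and of its extension, m-connection. The converse implication is the Markov property, which holds for every system (Richardson, 2003; Zhao, 2025).

**Definition 3 (Positivity)** *An arc $u\to v$ is active at $x$ if the law of $Y_v(x)$ is not almost everywhere constant as $x_u$ varies, the rest of $x$ being fixed. An edge $u\leftrightarrow v$ is active at $x$ if $Y_u(x)$ and $Y_v(x)$ are dependent. A system is positive if each edge is active on a non-null set of contexts.*

This generalizes Korb and Nyberg's requirement that no path coefficient be zero. It constrains each edge separately and allows any amount of cancellation between paths.

**Definition 4 (Regularity)** *A system is regular if*

1. *there is a non-null set of contexts at which all edges are active together, and*
2. *any variable joined by a bidirected edge to one of its own ancestors has an additive error: $Y_v=\varphi_v(X_{\mathrm{pa}(v)})+U_v$.*

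Positive linear systems are regular, whatever their errors. So are positive systems with additive errors and analytic $\varphi_v$, and positive unconfounded systems whose conditional probabilities are analytic in $x$. In all these cases each edge is active almost everywhere.

**Definition 5 (Local Intervention)** *A channel is a function $k(x\mid y)$ that is a probability density in $x$ for each $y$. A local intervention gives each variable a channel $k_v$ and draws $X_v$ from $k_v(\cdot\mid Y_v)$, using independent randomness.*

The result is another system with the same graph, so the Markov property still holds.

**Definition 6 (Jitter)** *For a variable in $\mathbb R^d$, let $\rho$ be a nondegenerate Gaussian density for a pair $(L,M)\in\mathbb R^{d\times d}\times\mathbb R^d$. Jitter uses the channel of $X=LY+M$, namely*
$$R\rho(x\mid y)=\int\rho(L,x-Ly)\,dL.$$
*A design specifies the mean and covariance of $\rho$ for every variable.*

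Each such channel is bounded, since the covariance of $Ly+M$ is bounded below uniformly in $y$. Designs concentrated near $(L,M)=(\mathrm{Id},0)$ form an open set. So a statement about almost every design covers arbitrarily weak ones.

**Definition 7 (Batch)** *A batch of $m$ units consists of $m$ copies of a system with independent errors. We treat it as one system with graph $G$, whose variables are $X_v=(X_v^1,\dots,X_v^m)$.*

Jittering a batch lets each unit receive a random multiple of the other units' values of the same variable.

**Definition 8 (Held System)** *Fix $a,b,S$, a value $s$ of $X_S$, and channels for the variables outside $S$. Write $E_s$ for expectation when $X_S$ is held at $s$. The natural values $Y_c$, for $c\in S$, are still computed. Given functions $g=g(X_a)$ and $h=h(X_b)$ and weights $w_c$, put $W=\prod_{c\in S}w_c(Y_c)$ and*
$$D(s)=E_s[ghW]\,E_s[W]-E_s[gW]\,E_s[hW].$$

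Under a local intervention, $X$ has density $E\prod_v k_v(x_v\mid Y_v(x))$. Hence, with the weights $w_c=k_c(s_c\mid\cdot)$, the function $s\mapsto E_s[ghW]$ is a density of the measure $C\mapsto E[gh\,1(X_S\in C)]$. This gives a criterion:

> **(∗)** $X_a\perp X_b\mid X_S$ if and only if, with these weights, $D(s)=0$ for almost every $s$ whenever $g$ and $h$ are indicators of rational boxes.

If $S$ is empty, there is just one $s$ to consider.

**Definition 9 (Treks and Links)** *Add error-free vertices $a^*,b^*$ with arcs $a\to a^*$ and $b\to b^*$ and natural values $Y_{a^*}=X_a$ and $Y_{b^*}=X_b$. The terminals are $a^*$, $b^*$ and the members of $S$. A trek is a walk between terminals, with no terminal in its interior, of one of the forms*
$$l_p\leftarrow\cdots\leftarrow l_1\leftarrow o\to r_1\to\cdots\to r_q,$$
$$l_p\leftarrow\cdots\leftarrow l_1\leftrightarrow r_1\to\cdots\to r_q,$$
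*where $p,q\ge1$. The $l_i$ and the $r_j$ form its two legs. Distinct terminals $c,c'$ are linked at $s$ if some channels make $Y_c$ and $Y_{c'}$ dependent under $E_s$.*

Extend a connecting walk to $a^*$ and $b^*$, and cut it at its colliders. The result is a chain of treks from $a^*$ to $b^*$. Any trek with equal ends can be omitted.

## 4 Results

We start with three propositions that mark the limits of what can be proved.

**Proposition 1** *For every local intervention on three scalar variables, there is a regular system that it leaves unfaithful.*

*Proof.* Take $Y_1=U_1$ and $Y_2=X_1+U_2$, with independent normal errors. Let $\psi(x_1)$ be the mean of $\tanh X_2$ when $X_1$ is set to $x_1$ and the given channel is used. Let $Y_3$ be Bernoulli with probability $\frac12+\frac14(\tanh X_2-\psi(X_1))$. Omit the arc $1\to3$ if $\psi$ is almost everywhere constant. Then $X_3\perp X_1$, although $1\to2\to3$ connects them. □

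So for single units we cannot replace "almost every design" by one design that suits all systems.

**Proposition 2** *If either regularity condition is dropped, there is a positive system that no local intervention on single units makes faithful.*

*Proof.* For the first condition, let $a$ and $w$ be roots, let the errors be independent normals, and put
$$Y_v=1(X_w>0)X_a+U_v,\qquad Y_b=1(X_w\le0)X_v+U_b.$$
Given $X_w$, one arc of $a\to v\to b$ is switched off. So $X_a\perp X_b\mid X_w$.

For the second, take independently a fair bit $\beta$, a fair sign $\sigma$ and a normal variable $N$. Put
$$Y_w=\sigma,\qquad Y_u=\beta\sigma,\qquad Y_v=(1-\beta)X_u+N.$$
The edges are $w\leftrightarrow u$, $u\leftrightarrow v$ and $u\to v$, and all are active when $x_u\ne0$. If $\beta=1$, then $Y_v=N$. If $\beta=0$, then $X_u$ carries no information about $\sigma$. So $X_w\perp X_v$, although $w\leftrightarrow u\to v$ connects them. □

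**Proposition 3** *For every $n\ge3$ there is a positive system on $n$ variables that no local intervention on batches of fewer than $n-1$ units makes faithful.*

*Proof.* Take the chain $v_0\leftrightarrow v_1\leftrightarrow\cdots\leftrightarrow v_{n-1}$, and make $v_1$ a parent of every other variable. Let $N_1,\dots,N_{n-1}$ be independent standard normals, with $N_0=N_n=0$. Let $\sigma_j=1(j\le X_{v_1}<j+1)$, and put
$$Y_{v_1}=N_1+N_2,\qquad Y_{v_i}=\sigma_iN_i+\sigma_{i+1}N_{i+1}\quad(i\ne1).$$
The arcs are active everywhere, and $v_{j-1}\leftrightarrow v_j$ is active when $\sigma_j=1$. So the system is positive. The chain connects $a=v_0$ and $b=v_{n-1}$ given the set $S$ of all other variables.

With fewer than $n-1$ units, each $s$ has some $j\in\{1,\dots,n-1\}$ for which $\sigma_j=0$ in every unit. Under $E_s$, the natural values of $v_0,\dots,v_{j-1}$ are then independent of those of $v_j,\dots,v_{n-1}$. The expectations in $D(s)$ factor, and $D(s)=0$. By (∗), $X_a\perp X_b\mid X_S$. □

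The positive results rest on five lemmas. The first is the substance of Theorem 1 and is proved with it in the Appendix.

**Lemma 1** *Suppose $X_a\perp X_b\mid X_S$ under jitter for a non-null set of designs. Then, for almost every $s$, we have $D(s)=0$ for all channels outside $S$ and all bounded $g$, $h$ and $w_c$.*

The second shows that dependence passes through any number of colliders, whatever higher-order interactions the confounding creates. It uses the Rayleigh differences of a multiaffine polynomial (Brändén, 2007). Their relation to factorization is known from Shpilka and Volkovich (2010).

**Lemma 2** *If a chain of links at $s$ joins $a^*$ to $b^*$, then $D(s)\ne0$ for some channels and some bounded $g$, $h$ and $w_c$.*

*Proof.* Take a chain of distinct terminals $a^*=c_0,\dots,c_r=b^*$. For the $i$th link choose channels $k_v^i$ and bounded functions $g_i(Y_{c_{i-1}})$ and $g_i'(Y_{c_i})$ with nonzero covariance. For a probability vector $(p_1,\dots,p_r)$, use the channels $\sum_ip_ik_v^i$ and the functions
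$$h_i=p_ig_i'+p_{i+1}g_{i+1},$$
omitting undefined terms. Each $\mathrm{Cov}(h_{i-1},h_i)$ is a polynomial in $p$, and it is nonzero at the $i$th vertex of the simplex. So we can fix a $p$ at which all these covariances are nonzero.

Put $Z(\tau)=E_s\prod_{i=0}^r(1+\tau_ih_i)$. Writing subscripts for partial derivatives, define
$$\Delta_{ij}=ZZ_{ij}-Z_iZ_j\qquad(i\ne j).$$
At $\tau=0$ this equals $\mathrm{Cov}(h_i,h_j)$, so $\Delta_{i-1,i}\not\equiv0$.

Non-vanishing is transitive. Let $i,j,l$ be distinct, and suppose $\Delta_{ij}\not\equiv0$ and $\Delta_{lj}\not\equiv0$. Write $Z=F+\tau_jH$, with $F$ and $H$ free of $\tau_j$. Then
$$\Delta_{ij}=FH_i-F_iH,$$
so $H\not\equiv0$ and $\Delta_{ij}$ is free of $\tau_j$. The substitution $\tau_j=-F/H$ gives $Z=0$, $Z_i=-\Delta_{ij}/H$ and $Z_l=-\Delta_{lj}/H$. It therefore turns $\Delta_{il}$ into $-\Delta_{ij}\Delta_{lj}/H^2$, which is not identically zero.

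By induction $\Delta_{0r}\not\equiv0$. This polynomial is free of $\tau_0$ and $\tau_r$. It equals $D(s)$ when $g=h_0$, $h=h_r$, $w_{c_i}=1+\tau_ih_i$ for $0<i<r$, and all other weights are 1. □

Next we move dependence along a trek. A *switch* is a channel that draws from a density $\kappa_1$ if its input lies in a set $C$, and from a density $\kappa_0$ otherwise. Call $F(z,U)$ *responsive* if its law is not almost everywhere constant in $z$.

**Lemma 3**

*(a) If $F(z,U)$ and $F'(z,U')$ are responsive and $U\perp U'$, then drawing $z$ independently from a suitable density makes them dependent.*

*(b) Let $Y$ and $H$ be dependent, and let $F(z,U)$ be responsive. Suppose either that $U\perp(Y,H)$ or that $F(z,U)=\varphi(z)+U$. Then some switch from $Y$ to $z$ makes $F(z,U)$ and $H$ dependent.*

*Proof.* (a) Choose sets $A,A'$ such that neither $\phi(z)=P(F\in A)$ nor $\psi(z)=P(F'\in A')$ is almost everywhere constant. Among integrable $\eta$ with $\int\eta=0$, the conditions $\int\phi\eta=0$ and $\int\psi\eta=0$ define two proper subspaces. Take $\eta$ in neither, scaled to be a difference of densities $\kappa_1-\kappa_0$. Under the density $\kappa_0+t\eta$, where $0\le t\le1$, the covariance of the two indicators is a quadratic in $t$. Its leading coefficient is $-\int\phi\eta\int\psi\eta\neq0$.

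(b) Choose a set $C$ and a bounded $h$ with $Eh(H)=0$ and $\gamma=E[1(Y\in C)h(H)]\ne0$.

If $U\perp(Y,H)$, take $A$ and $\phi$ as in (a), and take densities with $\int\phi\kappa_1\ne\int\phi\kappa_0$. The switch gives
$$E[1(F\in A)h(H)]=\gamma\int\phi\,(\kappa_1-\kappa_0)\ne0.$$

In the additive case, $\varphi$ is not almost everywhere constant. Take densities $\kappa_0,\kappa_1$ on whose supports $\varphi$ is bounded and under which it has different means. Put $\chi_j(\omega)=\int e^{i\omega\cdot\varphi}\kappa_j$. Compare the switch with the one that always draws from $\kappa_0$. Their values of $E[e^{i\omega\cdot F}h(H)]$ differ by
$$(\chi_1(\omega)-\chi_0(\omega))\,E[e^{i\omega\cdot U}1(Y\in C)h(H)].$$
The first factor is nonzero at arbitrarily small $\omega$, since its gradient at 0 is nonzero. The second tends to $\gamma$. So one of the two values is nonzero, and the corresponding switch gives dependence. □

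Channels must have densities, so they cannot hold a coordinate exactly constant. The next lemma lets us argue as if they could.

**Lemma 4** *Fix $s$, and divide the coordinates of the variables outside $S$ into free and held ones. Suppose that, for a non-null set of constant values of the held coordinates, some switches on the free coordinates make $Y_c$ and $Y_{c'}$ dependent. Then $c$ and $c'$ are linked at $s$.*

*Proof.* Approximate each switch by one whose set is a finite union of rational boxes and whose densities come from a fixed countable $L^1$-dense family. This changes the joint law arbitrarily little in total variation. So the dependence persists, and it is witnessed by indicators $g,g'$ of rational boxes. There are countably many such choices, so one choice works on a non-null set of held values.

For that choice, the means of $g$, $g'$ and $gg'$ are bounded measurable functions of the held values. Take a common Lebesgue point at which the covariance is nonzero. Draw the held coordinates independently and uniformly from a small cube around it. This defines channels, and the covariance remains nonzero if the cube is small enough. □

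The last lemma is a walk version of a familiar fact about d-connection (cf. Spirtes et al., 2000, Lemma 3.3.1).

**Lemma 5** *If $a$ and $b$ are connected given $S$, then some connecting walk uses at most $n-1$ distinct edges.*

*Proof.* We maintain a connecting walk $PQ$ in which the edges of $P$ form a tree. Initially $P$ is just the vertex $a$. Write $Q=eQ'$, where the edge $e$ leads to $u$. If $u$ is not on $P$, move $e$ into $P$. Otherwise let $P_0$ be $P$ up to its first visit to $u$. If $P_0Q'$ is connecting, continue with it.

If $P_0Q'$ is not connecting, then $u\notin S$, and both the last edge of $P_0$ and the first edge of $Q'$ have arrowheads at $u$. Neither visit to $u$ in $PQ$ is a collider. So the edge after $P_0$ and the edge $e$ are both arcs out of $u$. It follows that $P$ descends from $u$ along arcs to a collider in $S$. Replace $P$ by $P_0$ followed by this descent and its reverse, and replace $Q$ by $Q'$. The new walk is connecting, and the new $P$ uses no new edge.

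Each step shortens $Q$. When $Q$ is empty, the edges of the whole walk form a tree. □

We can now prove the main result.

**Theorem 2 (Faithfulness in Batches)** *Run a positive system on $n$ variables in batches of $m$ units. For almost every design, the jittered batch satisfies $X_a\not\perp X_b\mid X_S$ whenever $a$ and $b$ are connected given $S$ by a walk with at most $m$ distinct edges. In particular, if $m\ge n-1$, it is faithful to $G$.*

*Proof.* Fix such a walk. Trim it so that $a$ and $b$ occur only at its ends. If its first edge is $a\leftrightarrow v$ and $G$ also contains $a\to v$, use that arc instead. Do the same at $b$. The walk remains connecting and still has at most $m$ distinct edges.

Assign a different unit to each distinct edge. Give the added arc $a\to a^*$ the unit of the first edge, and give $b\to b^*$ the unit of the last. Let $\Gamma$ be the set of batch contexts in which each edge is active in its own unit. By positivity, $\Gamma$ is a product of non-null sets. By Fubini's theorem, its section $\Gamma_s$ is non-null for a non-null set of $s$. Fix such an $s$ and a context in $\Gamma$ that extends it.

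Consider a trek of the extended walk, with distinct ends. If its legs meet, shorten it by making their last common vertex the top $o$. Its vertices are now distinct. For each arc $u\to v$ of the trek, with unit $j$, leave the block $X_u^j$ free. Hold all other coordinates at the chosen context. For a vertex $v$ on a leg, define its *reading* to be $Y_v^j$, where $j$ is the unit of the trek edge with an arrowhead at $v$.

We claim that a reading involves no free block except the one belonging to its incoming arc. The only other blocks that can be free in its unit are $X_a^j$ and $X_b^j$, and then only if the edge is the first or last of the walk. Suppose it is the first.

- If it is $a\to v$, then $X_a^j$ belongs to that arc.
- If it is $v\to a$, the reading is $Y_a^j$, which does not involve $X_a^j$.
- If it is $a\leftrightarrow v$, then $a$ is not a parent of $v$, by our choice of walk.

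The same reasoning applies at $b$. The readings at $a^*$ and $b^*$ are the free blocks themselves. This proves the claim. By activity, each reading with an incoming arc is responsive to that arc's block.

Now make the readings at $l_1$ and $r_1$ dependent. If the trek contains $l_1\leftrightarrow r_1$, they are dependent already, because that edge is active. If it has a top $o$, apply Lemma 3(a) to the free blocks of $o$. The two errors are independent, because they come from different units or one of them is trivial.

Next move down the left leg, one arc at a time, and then down the right leg. At each step apply Lemma 3(b). Here $Y$ is the current reading on this leg, $H$ is the current reading on the other leg, and $z$ is the free block of the next arc. The error of the next reading is trivial or comes from a unit not yet used, so it is independent of $(Y,H)$. At the end, the readings at the two terminals are dependent.

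This works for every context in $\Gamma$ that extends $s$, so Lemma 4 shows that the terminals are linked at $s$. The same holds for every trek in the chain. By Lemma 2, $D(s)$ can be made nonzero for each $s$ in a non-null set. By Lemma 1, the designs under which $X_a\perp X_b\mid X_S$ form a null set.

There are finitely many triples $(a,b,S)$, so the first assertion follows. Lemma 5 gives the second. □

Together with Proposition 3, this shows that for $n\geq3$ the smallest batch that works for all positive systems has exactly $n-1$ units. Many purposes need much less. In an unconfounded system, walks of one and two edges give the adjacency-faithfulness and orientation-faithfulness of Ramsey et al. (2006). Pairs of units therefore secure both, however large $n$ is.

**Theorem 3 (Faithfulness in Single Units)** *For every regular system and almost every design, the jittered distribution of a single unit is faithful to $G$.*

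*Proof.* Let $a$ and $b$ be connected given $S$. Let $\Gamma$ be the set of contexts at which all edges are active, and take any $s$ for which $\Gamma_s$ is non-null. As before, it suffices to show that distinct terminals joined by a trek are linked at $s$.

Choose a trek between them with the fewest edges, and among those prefer one without a bidirected edge. It has three properties.

1. *Its vertices are distinct.* A leg cannot repeat a vertex, by acyclicity. A vertex common to both legs would be the top of a shorter trek.
2. *No arc runs from an interior vertex to a vertex of the trek, except the trek's own arcs.* An arc up a leg would create a cycle, and one that skips down a leg would shorten the trek. An arc $l_i\to r_j$ would give a trek with top $l_i$ and $(p-i)+1+(q-j)\le p+q-1$ edges. That trek is shorter, or equally short and preferred. Arcs $r_j\to l_i$ are excluded in the same way.
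3. *No bidirected edge joins the legs, except the trek's own.* An edge $l_i\leftrightarrow r_j$ gives a trek with $p+q+1-i-j$ edges. This is shorter unless $i=j=1$ and the chosen trek already contains that edge.

Leave the interior variables free, and hold all others at a context in $\Gamma$ that extends $s$. Take each natural value on a leg as its own reading. By property 2, a reading involves no free variable except its parent on the trek. By activity, it is responsive to that parent.

The readings at $l_1$ and $r_1$ can be made dependent, either by activity of $l_1\leftrightarrow r_1$ or by Lemma 3(a) and property 3. Now move down the legs as in Theorem 2, and let $v$ be the next vertex. If $v$ has an additive error, Lemma 3(b) applies. Otherwise, by regularity, $v$ has no bidirected edge to an earlier vertex of its own leg. By property 3, it has none to the other leg. The two current readings are functions of the errors of those vertices and of the switches' randomness. So $U_v$ is independent of them, and again Lemma 3(b) applies.

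Lemmas 4, 2 and 1 complete the proof as before. □

The disturbance can also be made rare. The argument is a polynomial interpolation like that of Boeken et al. (2024, Lemma 3).

**Corollary 1** *Suppose that on each trial each variable is jittered only with probability $p$, independently, and is otherwise left alone. The conclusions of Theorems 2 and 3 hold for almost every design and, given the design, for all but finitely many $p\in(0,1]$. The resulting distribution is within $np$ of the undisturbed one in total variation.*

*Proof.* For indicators $g$ and $h$, the four measures whose densities appear in (∗) are now polynomials in $p$ of degree at most $n$. Take their densities with respect to a common dominating measure. Conditional independence requires a polynomial of degree at most $2n$ to vanish at $p$ for almost every $s$ under that measure. If it does so for $2n+1$ values of $p$, it does so at $p=1$. So each dependence present at $p=1$ is lost for at most $2n$ values of $p$. Finally, the chance that any variable is disturbed is at most $np$. □

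For linear models, a simpler intervention is enough. It keeps the distribution Gaussian, and it works in the presence of feedback.

**Theorem 4 (Linear Systems with Feedback)** *Let $Y=BX+U$, where $B$ has zero diagonal and $U$ is centred Gaussian with positive definite covariance $\Omega$. Let $G$, which may be cyclic, have $u\to v$ when $B_{vu}\ne0$, and $u\leftrightarrow v$ when $u\neq v$ and $\Omega_{uv}\ne0$. Intervene by*
$$X_v=(1-t_v)Y_v+t_vI_v,$$
*where the $I_v$ are independent standard normals, independent of $U$. For all $t\in(0,1)^n$ outside the zero set of a nonzero polynomial, these equations have a unique solution, and its distribution is Markov and faithful to $G$.*

*Proof.* Put $\lambda_v=1-t_v$ and $\Lambda=\mathrm{diag}(\lambda)$. The equations are $(\mathrm{Id}-\Lambda B)X=e$, where $e_v=\lambda_vU_v+t_vI_v$. Every principal minor of $\mathrm{Id}-\Lambda B$ equals 1 at $\lambda=0$, so we may assume that none vanishes. The new system is linear with graph $G$, and so it is Markov (Koster, 1999). All covariances below are rational functions of $t$.

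Let $a$ and $b$ be connected given $S$, and put $N=V\setminus S$. Hold $X_S$ at 0. In this held system, let $C_{vw}=\mathrm{Cov}(Y_v,Y_w)$, allowing $v$ and $w$ to be $a^*$ or $b^*$. These covariances involve only $t_N$.

*Treks give nonzero covariances.* Fix $u\in N$. Let $Y^0_v$ be the natural values when $X_u$ is also held at 0. Then $Y_v=Y_v^0+\gamma_vX_u$, where neither $Y_v^0$ nor the coefficient $\gamma_v$ involves $t_u$ or $I_u$. When the other $\lambda$'s vanish, $\gamma_v=B_{vu}$. So $\gamma_v\not\equiv0$ if $u\to v$. Write $z=1/\lambda_u$, and let $C^0$ denote covariances of $Y^0$. Solving the equation for $u$ gives
$$X_u=\frac{Y_u^0+(z-1)I_u}{z-\gamma_u},$$
and hence
$$C_{vw}=C^0_{vw}+\frac{\gamma_vC^0_{uw}+\gamma_wC^0_{uv}}{z-\gamma_u}+\gamma_v\gamma_w\frac{C^0_{uu}+(z-1)^2}{(z-\gamma_u)^2}. \tag{2}$$
We draw three conclusions.

1. *If $\gamma_v\gamma_w\not\equiv0$, then $C_{vw}\not\equiv0$.* As a function of $z$, (2) has a double pole, because $C^0_{uu}+(\gamma_u-1)^2\geq1$ when the other $\lambda$'s vanish. This covers $v\leftarrow u\to w$.
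2. *If $v\leftrightarrow w$, then $C_{vw}\not\equiv0$.* At $\lambda=0$ we have $C_{vw}=\Omega_{vw}+\sum_{u\in N}B_{vu}B_{wu}$. Either some term of the sum is nonzero and conclusion 1 applies, or the value is $\Omega_{vw}\ne0$.
3. *If $u\to v$ and $C_{uw}\not\equiv0$, then $C_{vw}\not\equiv0$.* By conclusion 1 we may assume $\gamma_w\equiv0$. Then $C_{uw}=C^0_{uw}\,z/(z-\gamma_u)$, so $C^0_{uw}\not\equiv0$. Thus (2) has a simple pole.

By induction down the legs, $C_{cc'}\not\equiv0$ for the ends of any trek.

*Conditioning preserves the dependence.* In the held system put $Z_c=Y_c+(t_c/\lambda_c)I_c$ for $c\in S$. Then
$$e=(\mathrm{Id}-\Lambda B)_{V,N}X_N+(0_N,\Lambda_SZ).$$
So $X_N$ given $Z=0$ has density proportional to the density of $e$ at $(\mathrm{Id}-\Lambda B)_{V,N}x_N$. The same is true of $X_N$ given $X_S=0$ in the system that is not held.

It therefore suffices to show that the $(a^*,b^*)$ cofactor of the covariance matrix of $(X_a,Z,X_b)$ is not identically zero. This matrix is $C$ restricted to the terminals, with $\delta_c=(t_c/\lambda_c)^2$ added to the diagonal for each $c\in S$. The $\delta_c$ vary independently of one another and of $C$.

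Take a shortest chain $a^*=c_0,\dots,c_r=b^*$ of terminals with $C_{c_{i-1}c_i}\not\equiv0$. The principal submatrix on this chain is tridiagonal. In the cofactor, the coefficient of the product of all $\delta_c$ off the chain is the corner minor of that submatrix, up to sign. That minor is $\prod_iC_{c_{i-1}c_i}\not\equiv0$.

Multiplying the numerators of these cofactors, over all connected triples, together with the principal minors above, gives the required polynomial. □

The Measure Zero Theorem treats every edge coefficient as random. Theorem 4 allows all of them to be chosen adversarially and randomizes only $n$ numbers. Example (1) shows that attenuating $Y_v$ matters: if $X_2$ is left alone, or merely has noise added, then $X_1\perp X_3$ persists. Since any variable might play the part of $X_2$, a blind experimenter must treat them all.

We return finally to simplicity. The passage from faithfulness conditions to sparsity is standard (Raskutti and Uhler, 2018; Forster et al., 2018), and we include it for completeness. A dag's *pattern* consists of the dags with the same adjacencies and the same uncovered colliders.

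**Corollary 2** *Jitter a positive unconfounded system, in single units or in batches. For almost every design, no dag to which the resulting distribution is Markov has fewer arcs than $G$. If the batch has at least two units, or if a regular system is run in single units, every such dag with equally few arcs lies in the pattern of $G$.*

*Proof.* Let $H$ be such a dag. Variables nonadjacent in $H$ are independent given some set. By Theorem 2, applied to one-edge walks, they are nonadjacent in $G$. So $H$ contains every adjacency of $G$.

Suppose it has no others, and let $a-v-b$ be an uncovered triple. Some $S$ separates $a$ and $b$ in $H$, and $v\in S$ exactly when $v$ is not a collider of that triple in $H$. If $G$ disagreed with $H$ about this collider, the two-edge walk would connect $a$ and $b$ given $S$ in $G$. That contradicts Theorem 2 or Theorem 3. □

Apply this to a positive, fully augmented system, with all its variables jittered in pairs of units. Each original arc $u\to v$ forms an uncovered collider with the intervention parent of $v$. So every simplest model agrees with the truth, except possibly in the direction of the intervention arcs into original roots. This is the conclusion that Korb and Nyberg sought, now for arbitrary unconfounded mechanisms.

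These results have limits. They need access to every measured variable, and they do not cover nonlinear feedback. Positivity excludes confounding that shows up only among three or more variables at once. The dependences that weak jitter creates may be very small, so the problem of near-violations (Uhler et al., 2013) remains. Within those limits, both opening principles have true versions. Each holds with probability one when the design is drawn from a density, independently of the system.

**Principle 1′ (Simplicity by Design)** *In a jittered positive system without confounding, the true dag is among the simplest that can represent the distribution.*

**Principle 2′ (Faithfulness by Design)** *A positive system on $n$ variables, jittered in batches of $n-1$ units, is faithful to its graph.*

## Appendix

Here we prove Lemma 1 and Theorem 1. In this Appendix, $a$ and $b$ may be disjoint sets of variables.

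The proof joins two observations. Conditional independence is quadratic in each channel, and Gaussians suffice to test a quadratic form. Random affine maps, in turn, span all channels. The first observation rests on the completeness of the order statistic of two normal observations (see Mattner, 1996). The second uses the Radon transform as it arises in random coefficient regression (Beran et al., 1996). We prove the forms we need.

**Lemma A** *Let $Q$ be a finite signed measure on $\mathbb R^d\times\mathbb R^d$, symmetric under exchange of the factors. If $\int\rho(z)\rho(z')\,dQ=0$ for every nondegenerate Gaussian density $\rho$, then $Q=0$.*

*Proof.* Regard the functions $\rho(z)\rho(z')$ as functions of the unordered pair $\{z,z'\}$. They are positive and vanish at infinity. Their span is an algebra, since a product of Gaussian densities is a multiple of one.

Their values determine $z+z'$ and $zz^{\top}+z'z'^{\top}$. These determine $(z-z')(z-z')^{\top}$, and hence $z-z'$ up to sign. So the functions separate unordered pairs. By the Stone–Weierstrass theorem, $Q$ annihilates every symmetric continuous function that vanishes at infinity. Since $Q$ is symmetric, it is zero. □

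For a probability measure $\pi$ on $\mathbb R^d$, the formula in Definition 6 defines a linear contraction
$$R:L^1(dL\,dM)\to L^1(dx\,\pi(dy)).$$

**Lemma B** *Every channel lies in the closure of the range of $R$.*

*Proof.* Let $q(x,y)$ be bounded and annihilate the range. By the Hahn–Banach theorem, it suffices to show that $q$ annihilates every channel.

Take $\alpha\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $\beta\in C_c^\infty(\mathbb R^d)$. Choose $\chi\in C_c^\infty(\mathbb R^{d\times d})$ equal to 1 on all matrices $\omega y^{\top}$ with $\omega\in\operatorname{supp}\alpha$ and $y\in\operatorname{supp}\beta$. Let $\rho$ be the Schwartz function with Fourier transform
$$\hat\rho(H,\omega)=\alpha(\omega)\,\beta(H^{\top}\omega/|\omega|^2)\,\chi(H).$$
If $\rho$ is complex, treat its real and imaginary parts separately. The Fourier transform of $R\rho(\cdot\mid y)$ at $\omega$ is
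$$\hat\rho(\omega y^{\top},\omega)=\alpha(\omega)\beta(y).$$
Thus $R\rho(x\mid y)=\check\alpha(x)\beta(y)$, where $\check\alpha$ is the inverse transform of $\alpha$.

Since $\beta$ is arbitrary, $\int q(x,y)\check\alpha(x)\,dx=0$ for $\pi$-almost every $y$. Let $\alpha$ run through a countable dense family. For $\pi$-almost every $y$, the Fourier transform of $q(\cdot,y)$ is then supported at the origin. So $q(\cdot,y)$ is a polynomial almost everywhere and, being bounded, is a constant $r(y)$.

Consequently $q$ takes the same value $\int r\,d\pi$ on every channel. The range of $R$ contains a channel, so that value is zero. □

*Proof of Lemma 1.* There are three steps.

**Step 1: all designs.** Let $g$ and $h$ be indicators of rational boxes. Use the jitter channels outside $S$ and the weights $w_c=R\rho_c(s_c\mid\cdot)$.

For fixed $s$, each expectation in $D(s)$ is the integral of $\prod_v\rho_v(L_v,M_v)$ against a measure that does not depend on the design. To see this, integrate over the errors, over $(L_v,M_v)$ for $v\notin S$, and over $L_c$ for $c\in S$, setting $M_c=s_c-L_cY_c$. The integral is finite for every design, because the weights are bounded.

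Apart from an analytic normalizing factor, it is a Laplace transform in the natural parameters of the Gaussians. Those parameters range over an open convex set. So $D(s)$ is a real-analytic function of the design on a connected domain.

By (∗) and Fubini's theorem, for almost every $s$ this function vanishes on a non-null set of designs. It therefore vanishes identically. There are countably many pairs of boxes, so one null set of exceptions $s$ serves for all of them. Fix $s$ outside that set. By a monotone class argument, $D(s)=0$ for all designs and all bounded $g$ and $h$.

**Step 2: all weights.** Fix $c\in S$ and everything except its weight $w$. Each expectation in $D(s)$ is the integral of $w$ against a finite signed measure. Hence
$$D(s)=\int w(y)w(y')\,dQ$$
for a finite symmetric signed measure $Q$.

Choose $L_c$ and $M_c$ independent, and let the law of $L_c$ concentrate at the identity. The weight converges boundedly to the density of $M_c$ at $s_c-y$. Every Gaussian density in $y$ arises in this way. By Lemma A, $Q=0$, and so $D(s)=0$ for every bounded $w$.

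Repeat this for each $c\in S$ in turn. At each stage the weights already treated may be arbitrary bounded functions.

**Step 3: all channels.** Fix $v\notin S$ and everything except its channel $k$. Let $\xi$ collect all errors and the randomness of all other channels. By acyclicity, $Y_v$ is a function of $\xi$ alone. Let $\pi$ be its law. Each expectation in $D(s)$ has the form
$$E\int\Phi(x,\xi)\,k(x\mid Y_v)\,dx$$
with $\Phi$ bounded. So
$$D(s)=\ell_1(k)\ell_2(k)-\ell_3(k)\ell_4(k)$$
for bounded linear functionals $\ell_i$ on $L^1(dx\,\pi(dy))$.

Each $\ell_i\circ R$ is integration against a bounded function of $z=(L,M)$. For $k=R\rho$ we can therefore write
$$D(s)=\iint K(z,z')\rho(z)\rho(z')\,dz\,dz',$$
with $K$ bounded and symmetric. This vanishes for all Gaussian $\rho$. Apply Lemma A to the finite measure $K(z,z')e^{-|z|^2-|z'|^2}dz\,dz'$. It gives $K=0$ almost everywhere.

Thus the quadratic form $\ell_1\ell_2-\ell_3\ell_4$ vanishes on the range of $R$. By continuity and Lemma B, it vanishes on every channel. Repeat this for each $v\notin S$ in turn. □

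**Theorem 1 (Universality of Jitter)** *For every acyclic system and almost every design, a conditional independence holds under jitter if and only if it holds under every local intervention.*

*Proof.* Jitter is a local intervention, so one direction is immediate.

For the other, suppose $X_a\perp X_b\mid X_S$ holds for a non-null set of designs, and take any local intervention. Apply Lemma 1 with its channels, with indicators $g$ and $h$, and with the weights $\min\{k_c(s_c\mid\cdot),N\}$. As $N\to\infty$, the four expectations converge monotonically. Their limits are bounded by the density of $X_S$ at $s$, which is finite almost everywhere. By (∗), the independence holds under that intervention.

So each conditional independence holds either under every local intervention or for only a null set of designs. There are finitely many such statements, and the theorem follows. □

## References

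Andersen, H. (2013). When to expect violations of causal faithfulness and why it matters. *Philosophy of Science 80*, 672–683.

Beran, R., A. Feuerverger, and P. Hall (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Annals of Statistics 24*, 2569–2592.

Boeken, P., P. Forré, and J. M. Mooij (2024). Are Bayesian networks typically faithful? arXiv:2410.16004, revised 2026.

Brändén, P. (2007). Polynomials with the half-plane property and matroid theory. *Advances in Mathematics 216*, 302–320.

Cartwright, N. (2001). What is wrong with Bayes nets? *The Monist 84*, 242–264.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research 3*, 507–554.

Fisher, R. A. (1935). *The Design of Experiments.* Oliver and Boyd.

Forster, M., G. Raskutti, R. Stern, and N. Weinberger (2018). The frugal inference of causal relations. *British Journal for the Philosophy of Science 69*, 821–848.

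Hesslow, G. (1976). Two notes on the probabilistic approach to causality. *Philosophy of Science 43*, 290–292.

Korb, K. B. and E. Nyberg (2006). The power of intervention. *Minds and Machines 16*, 289–302.

Koster, J. T. A. (1999). On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics 26*, 413–431.

Leonelli, M. (2026). Schur multipliers, vanishing minors and Gaussian conditional independence. arXiv:2611.20982.

Mattner, L. (1996). Complete order statistics in parametric models. *Annals of Statistics 24*, 1265–1282.

Mazaheri, B., J. Zhang, and C. Uhler (2026). Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *11th Conference on Uncertainty in AI*, pp. 411–418.

Nyberg, E. and K. B. Korb (2006). Informative interventions. Technical report, Monash University.

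Ramsey, J., P. Spirtes, and J. Zhang (2006). Adjacency-faithfulness and conservative causal inference. In *22nd Conference on Uncertainty in AI*, pp. 401–408.

Raskutti, G. and C. Uhler (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat 7*, e183.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics 30*, 145–157.

Richardson, T. and J. Robins (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

Shpilka, A. and I. Volkovich (2010). On the relation between polynomial identity testing and finding variable disjoint factors. In *ICALP 2010*, pp. 408–419.

Spirtes, P., C. Glymour, and R. Scheines (2000). *Causation, Prediction, and Search* (Second ed.). MIT Press.

Uhler, C., G. Raskutti, P. Bühlmann, and B. Yu (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics 41*, 436–463.

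Vollmer, S., B. Bazaluk, A. Markham, A. G. Reisach, L. Gresele, and S. Weichwald (2026). Nonparametric faithfulness violations due to cancellations of directed paths. arXiv:2612.35099.

Zhao, Q. (2025). On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048.
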